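\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\im}{\mathbf{j}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pdet}{pdet}

\begin{document}

\title{Topology Identification of Bounded-Gain Directed Networks via
Logarithmically Many Groundings at One Nondegenerate Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shahrampour and Preciado recover a directed network of $N$ LTI systems from
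output spectra at one frequency by grounding each node in turn. We show that
$\mathcal{O}(\log N)$ groundings of sets of nodes suffice for every nonnegative
network without self-loops whose spectral radius is below a known bound. The
nodal dynamics must be known and satisfy a phase condition at that frequency,
the input noises must be uncorrelated, and the experiments must be stable. The
implied constant depends on the bound and on the nodal dynamics. The noise
spectra are unknown and may differ from node to node. A geometrically
convergent iteration returns all edge weights and noise levels, with no
assumption of sparsity, generic weights or a known eigenpair. For identical
stable nodes with identical noise spectra in the small-gain range, we prove
that the least number of groundings fixed in advance is at most one,
$\Theta(\log N)$, or $\Theta(N)$, and we determine which case occurs. In the
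logarithmic case we also find the optimal order when each experiment may ground
at most $k$ nodes.
\end{abstract}

\section{Introduction}

Biological, physical and engineered networks can often be observed only while
they fluctuate under noise that the experimenter does not control. Several
communities have studied what such observations reveal about the links. In the
control literature, Materassi and Salapaka \cite{MS} used Wiener filters to
find the pairs of nodes that are adjacent or share a child. Talukdar
\emph{et al.} \cite{Tal} separated these two kinds of pairs by their phase.
Hayden, Yuan and Gon\c{c}alves \cite{HYG} proved that minimum-phase networks
are identifiable from the entire output spectrum. A second group of methods
\emph{grounds} nodes, that is, holds their states at zero. Grounding was used
for undirected consensus networks in \cite{NM}, and with input-output data for
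heterogeneous nodes in \cite{Suz}. Shahrampour and Preciado \cite{SP0,SP}
combined it with spectral analysis. Their main result \cite[Theorem 7]{SP}
concerns identical nodes driven by noises with a common unknown power spectral
density (PSD). It recovers the edges from the spectra, at a single frequency,
of the ungrounded network and of $N$ grounded networks. They obtain the weights
when an eigenpair of the connectivity matrix is known.

Fewer experiments are known to suffice under other conditions. Compressed
sensing reduces their number for sparse networks with applied inputs
\cite{HCGT}. In causal inference, logarithmically many experiments identify a
linear cyclic model when the targeted variables are independently randomized
\cite{HEH1,HEH2}. A grounded node, in contrast, carries no signal on which the
other nodes can be regressed. Recently, Salehkaleybar \cite{Sal} showed, under
connectivity and nondegeneracy conditions, that one intervention per strong
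component identifies a generic Ornstein--Uhlenbeck process up to scale from its
stationary means and covariances. To our knowledge, no earlier result reduces
the $N$ groundings of \cite{SP} to a sublinear number while using one frequency
and covering dense, nongeneric directed networks.

This paper gives such a reduction and shows when it is optimal. We consider
nonnegative networks without self-loops, with known nodal dynamics,
uncorrelated noises and stable experiments. Given a bound $R$ on the spectral
radius and a phase condition at the chosen frequency $\omega_0$, we prove that
$\mathcal{O}(\log N)$ groundings determine all weights and noise levels
(Theorem~\ref{thm:main}). The nodes and the noise spectra may be heterogeneous,
and no eigenpair is needed. For identical stable nodes with positive DC gain,
stability of the network supplies the bound $R$, and the phase condition
excludes only finitely many frequencies.

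We then return to identical noise spectra and identical stable nodes, with
transfer function $h$ and $R\le1/\|h\|_\infty$. Put $z=1/h(\im\omega_0)$. The
least number of groundings is $\Theta(N)$ if $z^2$ is real. Otherwise it is at
most one if $R\le|\Real z|$, and $\Theta(\log N)$ if $R>|\Real z|$
(Theorem~\ref{thm:tri}). For large $\kappa=R/|\Real z|$, the coefficient of
$\log N$ is of order $\kappa^2$, up to a factor $\log\kappa$
(Theorem~\ref{thm:gain}). The theorem of \cite{SP} needs no phase condition and
allows an unknown diagonal. Our lower bounds show that a logarithmic result
cannot keep either feature. They concern data at one frequency and experiments
fixed in advance, so they do not apply to methods such as \cite{HYG}.

Section~II describes the model and the problem. Section~III constructs the
experiments and derives the equations that their spectra satisfy. Section~IV
proves the main theorem, and then treats the algorithm (IV-A),
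indistinguishable networks (IV-B), the optimal number of groundings (IV-C) and
its dependence on the gain (IV-D). Section~V concludes.

\subsection*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$X\le Y,\ |X|$}]
\item[$\one_I$] Indicator vector of a set $I$; $\one$ is the all-ones vector.
\item[$X^\top,\ X^*$] Transpose and conjugate transpose.
\item[$X_U$] Principal submatrix, or subvector, indexed by $U$.
\item[$X\le Y,\ |X|$] Entrywise inequality and entrywise absolute value.
\item[$\|X\|_{\max}$] Largest absolute value of an entry.
\item[$\rho(X)$] Spectral radius.
\item[$\|h\|_\infty$] $\sup_\omega|h(\im\omega)|$, where $\im^2=-1$.
\item[$\Phi(N,k)$] $(N/k)\ln N/\ln(eN/k)$; in particular, $\Phi(N,N)=\ln N$.
\end{IEEEdescription}

\section{Preliminaries \& Problem Description}

\subsection{Graph Theory}

A network on $\V=\{1,\dots,N\}$, $N\ge2$, is described by its
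\emph{connectivity matrix} $\G=[g_{il}]$, where $g_{il}$ is the weight of the
edge from $l$ to $i$. Its \emph{Boolean structure} is the set of pairs $(i,l)$
with $g_{il}\neq0$. We use the following facts about a matrix $\G\ge0$
\cite[Ch.~8]{HJ}. The number $\rho(\G)$ is an eigenvalue of $\G$. It is at most
the largest column sum, and $\rho(\G_U)\le\rho(\G)$ for every $U$.

For any square matrices $X,X'$ and scalars $\alpha,\beta\ge0$, the map
\begin{equation}
Y\mapsto\alpha(YX+X'^\top Y)+\beta X'^\top YX
\label{eq:map}
\end{equation}
has eigenvalues $\alpha(\lambda+\lambda')+\beta\lambda\lambda'$, where
$\lambda$ and $\lambda'$ range over the eigenvalues of $X$ and $X'$. This
follows by triangularizing both matrices.

\subsection{Dynamical Network Model \& Problem Statement}

Node $i$ is a SISO system governed by
\begin{equation}
\dot x_i=A_ix_i+b_i\Big(\sum_{l}g_{il}y_l+w_i\Big),\qquad y_i=c_i^\top x_i ,
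\label{eq:dyn}
\end{equation}
where $w_i$ is an unmeasured noise. The real matrices $A_i,b_i,c_i$ define the
known transfer function $h_i(s)=c_i^\top(sI-A_i)^{-1}b_i$. When the nodes are
identical, as in \cite{SP}, we drop their subscripts.

\begin{definition}[Grounding]
To ground $T\subseteq\V$ is to impose $x_i\equiv0$ for $i\in T$. The
\emph{retained} nodes $U=\V\setminus T$ then follow \eqref{eq:dyn} with
connectivity matrix $\G_U$. We write $\mathbf{S}^U(\omega)$ for the matrix of
cross-power spectral densities of their stationary outputs, indexed by $U$.
\end{definition}

\begin{problem}\label{prob}
Fix a frequency $\omega_0$ and an integer $1\le k\le N$. Choose in advance as
few sets $T_1,\dots,T_m$ as possible, each of at most $k$ nodes, so that
$\mathbf{S}^{\V}(\omega_0)$ and the matrices
$\mathbf{S}^{\V\setminus T_t}(\omega_0)$ determine $\G$, whatever the noise
spectra.
\end{problem}

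The ungrounded experiment is always performed and is not counted in $m$.

\section{Theoretical Results}

Our standing assumptions are the following.
\begin{description}
\item[A1.] The noises $w_i$ are mutually uncorrelated, zero-mean and wide-sense
stationary. Each PSD $S_{w_i}$ is continuous and positive at $\omega_0$, and is
the same in all experiments.
\item[A2.] $\G\ge0$ has zero diagonal, and the state matrix of every experiment
performed is Hurwitz. The point $\im\omega_0$ is neither an eigenvalue of any
$A_i$ nor a zero of any $h_i$.
\end{description}
A known self-loop can be absorbed into $h_i$. We put
\[
z_i=1/h_i(\im\omega_0),\qquad p_i=1/S_{w_i}(\omega_0),\qquad f_{il}=p_ig_{il},
\]
and $Z=\diag(z_i)$, $P=\diag(p_i)$, $F=[f_{il}]$. The main theorem needs two
further conditions.
\begin{description}
\item[A3.] (Phase) $\Imag(z_iz_l)\ne0$ for all $i\neq l$.
\item[A4.] (Gain) $\rho(\G)<R$ for a known number $R$.
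\end{description}
They enter the number of experiments through the known constants
\begin{equation}
a_{il}=\frac{\Imag z_l}{\Imag(z_iz_l)},\quad
\alpha=\max_{i\ne l}|a_{il}|,\quad
\beta=\max_i|z_i|^{-2},\quad
\eta=2\alpha R+\beta R^2 .
\label{eq:eta}
\end{equation}

The first lemma is the heterogeneous form of \cite[Lemma 4]{SP}.

\begin{lemma}\label{lem:K}
Under (A1)--(A2), the matrix $K^U=\mathbf{S}^U(\omega_0)^{-1}$ exists for each
experiment and equals $(Z_U-\G_U)^*P_U(Z_U-\G_U)$. Thus, for $i,l\in U$,
\begin{equation}
K^U_{il}=\sum_{j\in U\setminus\{i,l\}}\frac{f_{ji}f_{jl}}{p_j}+
\begin{cases}
|z_i|^2p_i,& i=l,\\
-z_i^*f_{il}-z_lf_{li},& i\ne l.
\end{cases}
\label{eq:K}
\end{equation}
\end{lemma}
\begin{IEEEproof}
At $\im\omega_0$, the characteristic polynomial of the state matrix equals
$\det(I-Z_U^{-1}\G_U)\prod_{i\in U}\det(\im\omega_0I-A_i)$. It is nonzero by
stability, so $Z_U-\G_U$ is invertible. The transfer matrix from $w_U$ to $y_U$
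at $\im\omega_0$ is $H=(Z_U-\G_U)^{-1}$, and
$\mathbf{S}^U(\omega_0)=HP_U^{-1}H^*$. Invert this product and expand it, using
$g_{ii}=0$.
\end{IEEEproof}

We write $K=K^{\V}$. For identical nodes, (A4) is closely tied to stability.

\begin{lemma}\label{lem:gain}
Let the nodes be identical, let $A$ be Hurwitz, and let $\G\ge0$. If $h(0)>0$
and the ungrounded network is stable, then $\rho(\G)<1/h(0)$. If
$\rho(\G)\|h\|_\infty<1$, then the network and all its groundings are stable.
\end{lemma}
\begin{IEEEproof}
Triangularizing $\G_U$ shows that the characteristic polynomial of the system
on $U$ is the product of $\det(sI-A)(1-\lambda h(s))$ over the eigenvalues
$\lambda$ of $\G_U$. On $[0,\infty)$, the function $h$ is real and continuous,
and it tends to zero. Hence $\rho(\G)h(0)\ge1$ would give a root $s\ge0$ of the
factor with $\lambda=\rho(\G)$. For the second claim,
$|\lambda h(s)|\le\rho(\G)\|h\|_\infty<1$ whenever $\Real s\ge0$.
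\end{IEEEproof}

We shall ground the blocks of several partitions of $\V$. The partitions are
the coordinates of an error-correcting code, as in the group tests of Kautz and
Singleton \cite{KS}, and their existence follows from the usual random coding
argument.

\begin{definition}[$\delta$-Design]
Let $0<\delta<1$. A $\delta$-design is a list $\Pi_1,\dots,\Pi_r$ of partitions
of $\V$, $r\ge1$, such that any two distinct nodes share a block in at most
$\delta r/2$ of them.
\end{definition}

\begin{lemma}\label{lem:design}
For $1\le k\le N$, there is a $\delta$-design with at most
$C_0\delta^{-2}\Phi(N,k)$ blocks in total, each of at most $k$ nodes. Here
$C_0$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
Put $\epsilon=\delta/2$ and
\[
q=\Big\lceil\frac{e^2N}{\epsilon k}\Big\rceil,\qquad
r=\Big\lceil\frac{2\ln N}{\epsilon\ln(eN/k)}\Big\rceil .
\]
In each of $r$ rounds, assign the nodes independently and uniformly to $q$
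classes. By the Chernoff bound, two given nodes meet in at least $\epsilon r$
rounds with probability at most
\[
\big(e/(\epsilon q)\big)^{\epsilon r}\le\big(k/(eN)\big)^{\epsilon r}\le N^{-2}.
\]
So the classes form a $\delta$-design with probability at least $1/2$. Split
each class into as few blocks of at most $k$ nodes as possible. This preserves
the design property and leaves at most $r(q+N/k)$ blocks. Both quantities
inside the ceilings exceed one, so this is
$\mathcal{O}(\delta^{-2}\Phi(N,k))$.
\end{IEEEproof}

By \eqref{eq:K}, the entry $K_{il}$ consists of a term that involves only the
nodes $i$ and $l$, plus the real number
\[
Q_{il}=\sum_{j\notin\{i,l\}}f_{ji}f_{jl}/p_j .
\]
That the two parts differ in phase was exploited in \cite[Theorem 11]{SP} and
in \cite{Tal}. The main theorem of \cite{SP} measures the summands of $Q_{ii}$
one at a time. We instead measure each whole sum $Q_{il}$ up to a small
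relative error. Given a $\delta$-design, define for all $i,l$, possibly equal,
\[
\hat Q_{il}=\frac1r\sum_{s=1}^r\ \sum_{T\in\Pi_s:\ i,l\notin T}
\big(K_{il}-K^{\V\setminus T}_{il}\big).
\]
For $i\ne l$, let $\sigma_{il}=1$ if $a_{il}\ge0$, and
$\sigma_{il}=1/(1-\delta)$ otherwise. From the data we compute
\begin{equation}
\hat f_{il}=\frac{\Imag(z_l^*K_{il})}{\Imag(z_iz_l)}
+a_{il}\sigma_{il}\hat Q_{il}\quad(i\ne l),\qquad
\hat p_i=\frac{K_{ii}-\hat Q_{ii}}{|z_i|^2}.
\label{eq:hat}
\end{equation}
For $j\notin\{i,l\}$, let $\nu_{ilj}$ be the fraction of the partitions in
which the block of $j$ contains neither $i$ nor $l$. Set
\begin{equation}
\gamma_{ilj}=\begin{cases}
a_{il}(1-\sigma_{il}\nu_{ilj}),& i\ne l,\\
(1-\nu_{iij})/|z_i|^2,& i=l,
\end{cases}
\qquad
\Gamma_{il}(F,p)=\sum_{j\notin\{i,l\}}\gamma_{ilj}\frac{f_{ji}f_{jl}}{p_j}.
\label{eq:gamma}
\end{equation}
The coefficients $\gamma_{ilj}$ depend only on the design and on $Z$. The
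factors $\sigma_{il}$ serve to make all of them nonnegative.

\begin{lemma}\label{lem:fix}
Assume (A1)--(A3), and let $\theta=\delta/(1-\delta)$. For all $i\ne l$,
\begin{equation}
f_{il}=\hat f_{il}+\Gamma_{il}(F,p),\qquad p_i=\hat p_i-\Gamma_{ii}(F,p).
\label{eq:fix}
\end{equation}
Moreover, $0\le\gamma_{ilj}\le\alpha\theta$ and
$0\le\gamma_{iij}\le\beta\theta$.
\end{lemma}
\begin{IEEEproof}
If $i,l\notin T$, then \eqref{eq:K} gives
$K_{il}-K_{il}^{\V\setminus T}=\sum_{j\in T}f_{ji}f_{jl}/p_j$, also when $i=l$.
Therefore
\[
\hat Q_{il}=\sum_{j\notin\{i,l\}}\nu_{ilj}f_{ji}f_{jl}/p_j .
\]
For $i\ne l$, multiply \eqref{eq:K} with $U=\V$ by $z_l^*$ and take imaginary
parts. The term containing $f_{li}$ is real and drops out. Together with the
diagonal case of \eqref{eq:K}, this yields
\[
f_{il}=\frac{\Imag(z_l^*K_{il})}{\Imag(z_iz_l)}+a_{il}Q_{il},\qquad
p_i=\frac{K_{ii}-Q_{ii}}{|z_i|^2}.
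\]
Subtracting \eqref{eq:hat} proves \eqref{eq:fix}. The design property gives
$1-\delta\le\nu_{ilj}\le1$. Hence $1-\nu_{ilj}\in[0,\theta]$ and
$1-\nu_{ilj}/(1-\delta)\in[-\theta,0]$, which proves the bounds.
\end{IEEEproof}

\section{Reconstruction Methodologies}

We solve \eqref{eq:fix} by iteration. Start from $F^{(0)}=0$ and
$p^{(0)}=\hat p$, keep the diagonal of $F^{(t)}$ at zero, and set
\begin{equation}
\begin{aligned}
f^{(t+1)}_{il}&=\max\big\{0,\ \hat f_{il}+\Gamma_{il}(F^{(t)},p^{(t)})\big\},\\
p^{(t+1)}_i&=\hat p_i-\Gamma_{ii}(F^{(t)},p^{(t)}).
\end{aligned}
\label{eq:iter}
\end{equation}
The estimate of the network is $\G^{(t)}=[f^{(t)}_{il}/p^{(t)}_i]$.

\begin{theorem}\label{thm:main}
Let $\delta=1/(1+2\eta)$, with $\eta$ as in \eqref{eq:eta}. Ground each block
of a $\delta$-design, and assume (A1)--(A4).
\begin{enumerate}[(a)]
\item The iteration \eqref{eq:iter} is well defined, and
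$0\le\G^{(t)}\le\G$ for all $t$. Moreover, $\G^{(t)}\to\G$ and $p^{(t)}\to p$
with error $\mathcal{O}(2^{-t})$, where the constant may depend on the network.
\item For every $1\le k\le N$, a family of at most
\[
C_0(1+2\eta)^2\,\frac Nk\,\frac{\ln N}{\ln(eN/k)}
\]
groundings of at most $k$ nodes, depending only on $N$, $k$ and $\eta$,
determines $\G$ and all $S_{w_i}(\omega_0)$ among the systems satisfying
(A1)--(A4). For $k=N$ this number is $C_0(1+2\eta)^2\ln N$.
\item Suppose also that the column sums of $\G$ are at most $R$. Replace each
$\hat f_{il}$ by any number in $[\hat f_{il}-\varepsilon,\hat f_{il}]$, and each
$\hat p_i$ by any number in $[\hat p_i,\hat p_i+\varepsilon]$. Then
$0\le\G^{(t)}\le\G$ still holds, and
\[
\|\G-\G^{(t)}\|_{\max}\le C_1(2^{-t}+\varepsilon),\qquad t\ge1,
\]
where $C_1$ depends only on $R$, $\min_ip_i$ and $\max_ip_i$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
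Our choice of $\delta$ gives $\theta\eta=1/2$. We allow the perturbation in (c)
from the start; exact data correspond to $\varepsilon=0$.

We claim that $0\le F^{(t)}\le F$ and $p^{(t)}\ge p$. For $t=0$ this follows
from \eqref{eq:fix}. If it holds at step $t$, then
$\Gamma_{il}(F^{(t)},p^{(t)})\le\Gamma_{il}(F,p)$ for all $i,l$, because
$\gamma_{ilj}\ge0$. Comparing \eqref{eq:iter} with \eqref{eq:fix} proves it at
step $t+1$. In particular, $p^{(t)}>0$ and $0\le\G^{(t)}\le\G$.

Define the nonnegative errors $\Delta^{(t)}=F-F^{(t)}$ and
$d^{(t)}=p^{(t)}-p$, and the symmetric matrix
\[
Y^{(t)}_{il}=\sum_j\bigg(\frac{f_{ji}f_{jl}}{p_j}
-\frac{f^{(t)}_{ji}f^{(t)}_{jl}}{p^{(t)}_j}\bigg).
\]
Every summand is nonnegative, so Lemma~\ref{lem:fix} gives
\begin{equation}
\Delta^{(t+1)}_{il}\le\alpha\theta Y^{(t)}_{il}+\varepsilon,\qquad
d^{(t+1)}_i\le\beta\theta Y^{(t)}_{ii}+\varepsilon .
\label{eq:e1}
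\end{equation}
The $j$th summand of $Y^{(t)}_{il}$ equals
\[
\Delta^{(t)}_{ji}\frac{f_{jl}}{p_j}
+\frac{f^{(t)}_{ji}}{p_j}\Delta^{(t)}_{jl}
+\frac{f^{(t)}_{ji}}{p_j}\,d^{(t)}_j\,\frac{f^{(t)}_{jl}}{p^{(t)}_j}.
\]
Each fraction is at most the corresponding entry of $\G$. Summing over $j$,
\begin{equation}
Y^{(t)}\le(\Delta^{(t)})^\top\G+\G^\top\Delta^{(t)}+\G^\top\diag(d^{(t)})\G .
\label{eq:e2}
\end{equation}
We also have
\begin{equation}
g_{il}-g_{il}^{(t)}=\frac{\Delta^{(t)}_{il}+g_{il}d_i^{(t)}}{p_i^{(t)}}
\le\frac{\Delta^{(t)}_{il}+g_{il}d_i^{(t)}}{p_i}.
\label{eq:e3}
\end{equation}

Let $\varepsilon=0$. Since $Y^{(t)}\ge0$, \eqref{eq:e1} implies
$\diag(d^{(t+1)})\le\beta\theta Y^{(t)}$. Hence \eqref{eq:e1} and \eqref{eq:e2}
give $Y^{(t+1)}\le\mathcal{L}(Y^{(t)})$, where
\[
\mathcal{L}(Y)=\theta\big[\alpha(Y\G+\G^\top Y)+\beta\G^\top Y\G\big].
\]
The map $\mathcal{L}$ preserves entrywise order, so
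$0\le Y^{(t)}\le\mathcal{L}^t(Y^{(0)})$. By \eqref{eq:map} and (A4), its
spectral radius is less than $\theta\eta=1/2$. Thus
$Y^{(t)}=\mathcal{O}(2^{-t})$, and (a) follows from \eqref{eq:e1} and
\eqref{eq:e3}.

Two systems with the same data generate the same iterates, so by (a) they have
the same $\G$ and $p$. With Lemma~\ref{lem:design}, this proves (b).

Under the hypothesis of (c), we have $\|Y^{(0)}\|_{\max}\le R^2\max_ip_i$, and
\eqref{eq:e1}--\eqref{eq:e2} give
\[
\|Y^{(t+1)}\|_{\max}\le\tfrac12\|Y^{(t)}\|_{\max}+(2R+R^2)\varepsilon .
\]
Therefore
$\|Y^{(t)}\|_{\max}\le2^{-t}R^2\max_ip_i+2(2R+R^2)\varepsilon$. Insert this
into \eqref{eq:e1} and \eqref{eq:e3}, and use $\alpha\theta\le1/(4R)$,
$\beta\theta\le1/(2R^2)$ and $g_{il}\le R$.
\end{IEEEproof}

\subsection{Exact Reconstruction of Directed Networks}

For a large class of identical nodes, no prior bound on the network is needed.

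\begin{corollary}
Let the nodes be identical, with $A$ Hurwitz and $h(0)>0$. For all but finitely
many $\omega_0$, a fixed family of $\mathcal{O}(\log N)$ groundings determines
$\G$ and all $S_{w_i}(\omega_0)$ for every system satisfying (A1)--(A2). The
implied constant depends only on $h$ and $\omega_0$.
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:gain} gives (A4) with $R=1/h(0)$. Condition (A3) can fail only
if $\im\omega_0$ is a zero of $h(s)^2-h(-s)^2$. This rational function is not
identically zero, since $h$ has a pole and all its poles lie in the open left
half-plane.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Exact reconstruction from a $\delta$-design}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $h_i(\im\omega_0)$ for all $i$, the bounds $R$ and $k$, and an
iteration count $t_{\max}$;
\STATE Compute $\eta$ from \eqref{eq:eta} and set $\delta=1/(1+2\eta)$;
\STATE Draw partitions as in Lemma~\ref{lem:design} until they form a
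$\delta$-design;
\STATE Measure $K$, and measure $K^{\V\setminus T}$ for every block $T$;
\STATE Compute $\hat f$, $\hat p$ and $\gamma$ from \eqref{eq:hat} and
\eqref{eq:gamma};
\STATE Apply \eqref{eq:iter} $t_{\max}$ times, starting from $(0,\hat p)$;
\RETURN $\G^{(t_{\max})}$ and the noise levels $1/p_i^{(t_{\max})}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} summarizes the method. With exact spectra, no iterate
contains a false edge, and all true edges are present after finitely many
steps. For fixed $\eta$, $k=N$ and records of length $L$, the work divides as
follows.
\begin{enumerate}[\itshape i)]
\item Estimating $\mathcal{O}(\log N)$ spectral matrices by the method of
\cite{SP} takes $\mathcal{O}(N^2L^2\log N)$ operations.
\item Inverting them and forming $\hat f$, $\hat p$ and $\gamma$ takes
$\mathcal{O}(N^3\log N)$ operations.
\item Each iteration takes $\mathcal{O}(N^3)$ operations.
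\end{enumerate}
The corresponding total in \cite{SP} is $\mathcal{O}(N^3L^2+N^4)$.

\begin{remark}[Signed weights]
Theorem~\ref{thm:main}(b) remains true for weights of either sign if (A4) is
replaced by $\rho(|\G|)<R$. Indeed, Lemma~\ref{lem:fix} does not use $\G\ge0$.
For two systems with the same data, put $\Delta=F-F'$ and $d=p-p'$. Let
$Y_{il}$ be the sum over $j$ of the absolute values of
\[
p_jg_{ji}g_{jl}-p'_jg'_{ji}g'_{jl}
=\Delta_{ji}g_{jl}+g'_{ji}\Delta_{jl}-g'_{ji}d_jg_{jl}.
\]
By \eqref{eq:fix}, $|\Delta|\le\alpha\theta Y$ and
$|d_i|\le\beta\theta Y_{ii}$. Hence
$Y\le\theta[\alpha(Y|\G|+|\G'|^\top Y)+\beta|\G'|^\top Y|\G|]$. The map on the
right preserves order and has spectral radius below $1/2$ by \eqref{eq:map}.
So $Y=0$, and then $\Delta=0$ and $d=0$.
\end{remark}

\subsection{Indistinguishable Networks}

For the rest of Section~IV, the nodes are identical, $A$ is Hurwitz, and the
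noises have a common PSD. We assume $h(\im\omega_0)\ne0$, write
\[
z=1/h(\im\omega_0)=\xi+\im\zeta ,
\]
and fix $0<R\le1/\|h\|_\infty$. Let $\mathcal{G}_R$ be the class of nonnegative
$N\times N$ matrices with zero diagonal and spectral radius below $R$. By
Lemma~\ref{lem:gain}, every experiment on a network in $\mathcal{G}_R$ is
stable.

Consider any $m$ groundings, and let $\mathcal{U}$ be the list of the $m+1$
retained sets, including $\V$. We say that $\mathcal{U}$ \emph{fails} if two
networks in $\mathcal{G}_R$ with different Boolean structures, both with
$S_w(\omega_0)=1$, have the same $K^U$ for all $U\in\mathcal{U}$. The
\emph{signature} of node $i$ is the vector $s_i\in\{0,1\}^{m+1}$ that records
which members of $\mathcal{U}$ contain $i$. It is nonzero because
$\V\in\mathcal{U}$.

\begin{lemma}\label{lem:mirror}
Let $\G_0\ge0$ have zero diagonal, and let $E\ne0$ be a real matrix that
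vanishes wherever $\G_0$ does. Suppose that
\begin{equation}
z^*E_U+zE_U^\top=(\G_0)_U^\top E_U+E_U^\top(\G_0)_U
\qquad\text{for all }U\in\mathcal{U}.
\label{eq:mirror}
\end{equation}
Let $t>0$ be maximal subject to $t|E|\le\G_0$, and put $\G_\pm=\G_0\pm tE$. If
$\rho(\G_\pm)<R$, then $\mathcal{U}$ fails.
\end{lemma}
\begin{IEEEproof}
Both matrices belong to $\mathcal{G}_R$. By maximality of $t$, some entry is
zero in one of them and positive in the other. By \eqref{eq:mirror}, the term
linear in $t$ vanishes in the expansion of
$(zI-\G_\pm)_U^*(zI-\G_\pm)_U$. So the two networks have the same $K^U$ by
Lemma~\ref{lem:K}.
\end{IEEEproof}

\begin{definition}[Balanced Set]
A set $I\subseteq\V$ is \emph{balanced} if there are a nonzero
$u\in\mathbb{R}^I$, a positive $\pi\in\mathbb{R}^I$, and a nonnegative
$C\in\mathbb{R}^{I\times I}$ with zero diagonal and $\rho(C)<R$, such that
\begin{equation}
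\sum_{j\in I}\pi_ju_js_j=0,\qquad
\sum_{j\in I}C_{ji}u_js_j=\xi u_is_i\quad\text{for all }i\in I.
\label{eq:bal}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:bal}
If there are two disjoint balanced sets, then $\mathcal{U}$ fails.
\end{lemma}
\begin{IEEEproof}
Let the sets be $I$ and $J$, with data $(u,\pi,C)$ and $(v,\pi',C')$, all
extended by zeros. For $\epsilon>0$, take
\[
\G_0=C+C'+\epsilon(\pi\one_J^\top+\pi'\one_I^\top),\qquad E=uv^\top+vu^\top .
\]
The matrix $E$ is nonzero and is supported on $(I\times J)\cup(J\times I)$,
where $\G_0$ is positive. Reading \eqref{eq:bal} in the coordinate $U$ gives
$u_U^\top(\G_0)_U=\xi u_U^\top$ and $v_U^\top(\G_0)_U=\xi v_U^\top$. Thus both
sides of \eqref{eq:mirror} equal $2\xi E_U$. As $\epsilon\to0$, both $\G_\pm$
tend to the block-diagonal matrix $C+C'$, whose spectral radius is below $R$.
Lemma~\ref{lem:mirror} therefore applies for small $\epsilon$.
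\end{IEEEproof}

\subsection{Optimal Number of Groundings}

Let $m^\star(N,k)$ be the least $m$ that solves Problem~\ref{prob} on
$\mathcal{G}_R$ when the common PSD is unknown. Each lower bound below is
proved by showing that a smaller family fails. It therefore also holds when the
PSD is known and only the Boolean structure is sought.

\begin{theorem}\label{thm:tri}
In the setting of Section~IV-B, the following statements hold.
\begin{enumerate}[(a)]
\item If $\xi\zeta\ne0$ and $R\le|\xi|$, then $m^\star(N,N)\le1$.
\item If $\xi\zeta\ne0$ and $\kappa=R/|\xi|>1$, then for $N\ge8$ and
$1\le k\le N$,
\[
\frac Nk\,\frac{\ln(N/7)}{\ln(eN/k)}\ \le\ m^\star(N,k)\ \le\
25C_0\kappa^2\,\frac Nk\,\frac{\ln N}{\ln(eN/k)} .
\]
\item If $\zeta=0$, then $m^\star(N,N)\ge N-2$. If $\xi=0$, then
$m^\star(N,N)\ge\lfloor N/2\rfloor-1$. In both cases $m^\star(N,N)\le N+1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
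Here $p=1/S_w(\omega_0)$ is a scalar. One experiment determines it, since
grounding all nodes but the first gives $K^{\{1\}}=p|z|^2$.

(a) We have $\Imag K=p\zeta(\G-\G^\top)$. So if $\G$ and $\G'$ have the same
data, then $E=\G-\G'$ is symmetric. Equality of the real parts of $K$ now reads
\[
2\xi E=\G^\top\G-\G'^\top\G'=\G^\top E+E\G' .
\]
By \eqref{eq:map}, all eigenvalues of $E\mapsto\G^\top E+E\G'$ have modulus
less than $2R\le2|\xi|$. Hence $E=0$.

(b) Condition (A3) holds because $\Imag z^2=2\xi\zeta$. We have
$\alpha=1/(2|\xi|)$ and $R\le|z|$. Thus $\eta\le\kappa+1$ and
$1+2\eta\le5\kappa$, and Theorem~\ref{thm:main} gives the upper bound.

Any four nodes with the same signature form a balanced set. To see this, take
$u=(1,1,-1,-1)^\top$ and $\pi=\one$, and let $C$ be $|\xi|$ times the adjacency
matrix of a perfect matching. Match nodes of equal sign if $\xi>0$, and nodes
of opposite sign if $\xi<0$. Then \eqref{eq:bal} holds and $\rho(C)=|\xi|<R$.
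By Lemma~\ref{lem:bal}, a family that does not fail gives each signature to at
most seven nodes.

We finish with Katona's entropy argument for separating systems \cite{Kat}. The
signature of a uniformly random node has entropy at least $\ln(N/7)$. Its
coordinate for $\V$ is constant. Its coordinate for a grounded set of $xN$
nodes has entropy at most $x\ln(e/x)$, which increases on $(0,1]$.
Subadditivity of entropy gives $\ln(N/7)\le m(k/N)\ln(eN/k)$.

(c) Let $\zeta=0$ and $m\le N-3$. There are linearly independent
$u,v\in\mathbb{R}^N$ with $\sum_ju_js_j=\sum_jv_js_j=0$. Take
$\G_0=\epsilon(\one\one^\top-I)$ and $E=uv^\top-vu^\top$. Then
$(\G_0)_UE_U=-\epsilon E_U$ for $U\in\mathcal{U}$. Since $E$ is skew-symmetric
and $z$ is real, both sides of \eqref{eq:mirror} vanish. So $\mathcal{U}$
fails, by Lemma~\ref{lem:mirror} with small $\epsilon$.

Let $\xi=0$. Any $m+2$ signatures satisfy a nontrivial relation
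$\sum_ju_js_j=0$, so any $m+2$ nodes are balanced, with $\pi=\one$ and $C=0$.
By Lemma~\ref{lem:bal}, a family that does not fail has $2(m+2)>N$.

For the upper bound, determine $p$ and then ground each node separately. As in
\cite[Theorem 7]{SP}, \eqref{eq:K} gives
$pg_{ji}^2=K_{ii}-K_{ii}^{\V\setminus\{j\}}$.
\end{IEEEproof}

\begin{remark}
All three cases occur for $h(s)=1/(s+1)^2$ and $R=1$. By Lemma~\ref{lem:gain},
$\mathcal{G}_1$ consists of all stable nonnegative networks without self-loops,
and $z=1-\omega_0^2+2\im\omega_0$. The least number of groundings is
$\Theta(N)$ at $\omega_0=0$ and $\omega_0=1$. It is $\Theta(\log N)$ at every
other $\omega_0\in(0,\sqrt2)$, and at most one for $\omega_0\ge\sqrt2$.
\end{remark}

\begin{remark}[Unknown diagonal]
Theorem~\ref{thm:main} does not extend to unknown diagonals, even for Laplacian
coupling. Let $-R/2<\xi<0$, let $N$ be even, and let $m\le N/2-2$. Split $\V$
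into halves $I$ and $J$, and choose nonzero $u$ and $v$, supported on $I$ and
$J$, with $\sum_ju_js_j=\sum_jv_js_j=0$. Then
\[
\G_0=\xi\diag(\one)+\frac{2|\xi|}{N}(\one_I\one_J^\top+\one_J\one_I^\top),
\qquad E=uv^\top+vu^\top
\]
satisfy \eqref{eq:mirror} and have zero row sums. Choose $t$ as in
Lemma~\ref{lem:mirror}, using only the off-diagonal entries. The matrices
$-\G_\pm$ are Laplacians of graphs with different edge sets, and $\G_\pm$ give
the same data. Their principal submatrices have eigenvalues in $[2\xi,0]$, so
all experiments are stable by the proof of Lemma~\ref{lem:gain}.
\end{remark}

\subsection{Dependence on the Gain}

The factor $\kappa^2$ in Theorem~\ref{thm:tri}(b) is necessary up to a
logarithm. The first step of the proof combines the tensor-power argument of
Alon \cite{Alon} with a determinant potential of the kind used to bound the
eluder dimension \cite{RVR}.

\begin{theorem}\label{thm:gain}
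In the setting of Section~IV-B, let $\xi\zeta\ne0$, and let $\ell$ be an
integer with $3\le\ell<\kappa=R/|\xi|$. For all $N\ge N_0(\ell)$,
\[
m^\star(N,N)>\frac{\ell^2}{20\ln\ell}\,\ln N .
\]
\end{theorem}

\begin{IEEEproof}
Let $m\le\ell^2\ln N/(20\ln\ell)$ and $n=m+1$. We show that, for large $N$,
every set of $\lfloor N/2\rfloor$ nodes contains a balanced set.
Lemma~\ref{lem:bal} then completes the proof. Put
\[
d=\Big\lfloor\frac{\ln N}{4\ln\ell}\Big\rfloor,\qquad
\tau=\ell^{2d}\le\sqrt N,\qquad \Lambda=\lceil(\ln N)^3\rceil .
\]

\emph{Step 1.} We claim that, for large $N$, there are no nodes
$i_1,\dots,i_\tau$ and vectors $\lambda_1,\dots,\lambda_\tau\in\mathbb{R}^n$
with
\begin{equation}
|\lambda_t^\top s_{i_t}|=1,\qquad
|\lambda_t^\top s_{i_{t'}}|\le1/\ell\quad\text{for all }t'>t .
\label{eq:triang}
\end{equation}
Suppose otherwise, and form the tensor powers $\phi_t=s_{i_t}^{\otimes d}$ and
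$\psi_t=\lambda_t^{\otimes d}$. The $\phi_t$ are integer vectors of squared
length at most $n^d$. They lie in the space of symmetric tensors, whose
dimension is
\[
M=\binom{n+d-1}{d}\le\big(e(1+n/d)\big)^d .
\]
Let $W_t=\sum_{t'\ge t}\phi_{t'}\phi_{t'}^\top$, with $W_{\tau+1}=0$. Write
$\pdet$ for the product of the nonzero eigenvalues, with $\pdet0=1$, and $W^+$
for the pseudoinverse. Applying the matrix determinant lemma to
$\epsilon I+W_{t+1}$ and letting $\epsilon\downarrow0$ gives
\[
\frac{\pdet W_t}{\pdet W_{t+1}}=
\begin{cases}
1+\phi_t^\top W_{t+1}^+\phi_t,&\phi_t\in\operatorname{range}W_{t+1},\\
\operatorname{dist}(\phi_t,\operatorname{range}W_{t+1})^2,&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:triang}, $\psi_t^\top W_{t+1}\psi_t\le\tau\ell^{-2d}=1$. In the
first case, the Cauchy--Schwarz inequality gives
\[
1=(\psi_t^\top\phi_t)^2
\le(\psi_t^\top W_{t+1}\psi_t)(\phi_t^\top W_{t+1}^+\phi_t),
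\]
so the ratio is at least $2$. The second case occurs at most $M$ times. The
product of its ratios is the Gram determinant of the corresponding $\phi_t$.
These are linearly independent integer vectors, so the product is at least $1$.
Bounding each eigenvalue of $W_1$ by the trace, we obtain
\[
2^{\tau-M}\le\pdet W_1\le(\tau n^d)^M,
\qquad\text{so}\qquad
\tau\le M\big(1+\log_2(\tau n^d)\big).
\]
As $N\to\infty$, we have $d\to\infty$ and $n/d\le\ell^2/5+o(1)$. Taking $d$th
roots gives $\ell^2\le e(1+\ell^2/5)+o(1)$, which is false for $\ell\ge3$ and
large $N$.

\emph{Step 2.} Let $I$ be the given set of $\lfloor N/2\rfloor$ nodes. Call
$\lambda$ \emph{normalized} on $I$ if $\max_{i\in I}|\lambda^\top s_i|=1$.
Suppose that, for some normalized $\lambda$, fewer than $\Lambda$ nodes
$j\in I$ satisfy $|\lambda^\top s_j|\ge1/\ell$. Record $\lambda$ and a node
attaining the maximum, delete all those nodes $j$ from $I$, and repeat. The
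recorded pairs satisfy \eqref{eq:triang}. Emptying $I$ would take at least
$\lfloor N/2\rfloor/\Lambda\ge\tau$ rounds, contrary to Step~1. The process
therefore stops at a nonempty set $I$ on which every normalized $\lambda$ has
$|\lambda^\top s_j|\ge1/\ell$ for at least $\Lambda$ nodes $j\in I$. Since
signatures are nonzero, normalized vectors exist, and $|I|\ge\Lambda\ge2$.

\emph{Step 3.} Choose independent uniform signs $u_j$, $j\in I$. To each
normalized $\lambda$ associate the set
\[
\{(j,\sigma)\in I\times\{\pm1\}:\ \sigma\lambda^\top s_j\ge1/\ell\}.
\]
It contains at least $\Lambda$ pairs, with distinct nodes $j$. The probability
that fewer than two of them have $\sigma=u_j$ is at most
$(\Lambda+1)2^{-\Lambda}$. Half-spaces of $\mathbb{R}^n$ have VC dimension
$n+1$. By Sauer's lemma \cite{Sau}, they cut at most $(2N+1)^{n+1}$ subsets
from the at most $2N$ points $\sigma s_j$. Since $n=\mathcal{O}(\ln N)$, the
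product of these two bounds tends to zero. We may thus fix signs such that
every normalized $\lambda$ has $u_j\lambda^\top s_j\ge1/\ell$ for at least two
nodes $j\in I$. By scaling,
\[
\ell\max_{j\in I\setminus\{i\}}u_j\lambda^\top s_j\ \ge\ |\lambda^\top s_i|
\qquad\text{for all }i\in I,\ \lambda\in\mathbb{R}^n ,
\]
where both sides are zero if $\lambda$ annihilates every signature in $I$. The
separating hyperplane theorem now gives
\begin{equation}
\pm s_i\in\ell\cdot\operatorname{conv}\{u_js_j:\ j\in I\setminus\{i\}\}
\qquad\text{for all }i\in I.
\label{eq:conv}
\end{equation}

By \eqref{eq:conv}, we can write $\xi u_is_i=\sum_{j\ne i}C_{ji}u_js_j$ with
$C_{ji}\ge0$ and $\sum_jC_{ji}=\ell|\xi|$. Thus $\rho(C)\le\ell|\xi|<R$.
Likewise, $-u_is_i=\sum_{j\ne i}D_{ji}u_js_j$ with $D_{ji}\ge0$. Summing over
$i$ gives $\sum_j\pi_ju_js_j=0$, where $\pi_j=1+\sum_{i\neq j}D_{ji}>0$. Hence
$I$ is balanced.
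\end{IEEEproof}

\section{Conclusions}

Under a gain bound and a phase condition, $\mathcal{O}(\log N)$ stable
groundings at one frequency determine every nonnegative directed network
without self-loops, given the nodal dynamics and uncorrelated noises. The same
data determine the noise level of each node. For identical stable nodes with a
common noise spectrum in the small-gain range, the least number of groundings
fixed in advance is at most one, logarithmic, or linear, according to the value
of $1/h(\im\omega_0)$. In the logarithmic case, our bounds have the same order
for every limit on the number of nodes grounded at once. Without such a limit,
they differ for large $N$ and $\kappa$ by a factor of order $\log\kappa$. It
remains open to remove this factor, and to decide whether adaptively chosen
groundings can do better.

\begin{thebibliography}{99}

\bibitem{MS} D.~Materassi and M.~V. Salapaka, ``On the problem of
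reconstructing an unknown topology via locality properties of the Wiener
filter,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~7, pp.~1765--1777,
2012.

\bibitem{Tal} S.~Talukdar, D.~Deka, H.~Doddi, D.~Materassi, M.~Chertkov, and
M.~V. Salapaka, ``Physics informed topology learning in networks of linear
dynamical systems,'' \emph{Automatica}, vol.~112, 2020. arXiv:1809.10535.

\bibitem{HYG} D.~Hayden, Y.~Yuan, and J.~Gon\c{c}alves, ``Network
identifiability from intrinsic noise,'' \emph{IEEE Trans. Autom. Control},
vol.~62, 2017. arXiv:1310.0375.

\bibitem{NM} M.~Nabi-Abdolyousefi and M.~Mesbahi, ``Network identification via
node knockout,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{Suz} M.~Suzuki \emph{et al.}, ``Knock-out/down-based structure
identification in networks of heterogeneous subsystems,'' in \emph{Proc. IEEE
Conf. Decision and Control}, 2013.

\bibitem{SP0} S.~Shahrampour and V.~M. Preciado, ``Reconstruction of directed
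networks from consensus dynamics,'' in \emph{Proc. American Control Conf.},
2013. arXiv:1303.3250.

\bibitem{SP} S.~Shahrampour and V.~M. Preciado, ``Topology identification of
directed dynamical networks via power spectral analysis,'' \emph{IEEE Trans.
Autom. Control}, vol.~60, 2015. Statement numbers refer to arXiv:1308.2248.

\bibitem{HCGT} D.~Hayden, Y.~H. Chang, J.~Gon\c{c}alves, and C.~Tomlin,
``Compressed sensing for network reconstruction,'' arXiv:1411.4095, 2014.

\bibitem{HEH1} A.~Hyttinen, F.~Eberhardt, and P.~O. Hoyer, ``Learning linear
cyclic causal models with latent variables,'' \emph{J. Mach. Learn. Res.},
vol.~13, 2012.

\bibitem{HEH2} A.~Hyttinen, F.~Eberhardt, and P.~O. Hoyer, ``Experiment
selection for causal discovery,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.

\bibitem{Sal} S.~Salehkaleybar, ``One intervention per component is enough:
Towards identifiability in linear stochastic dynamics from steady state,''
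arXiv:2609.19955, 2026.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed.
Cambridge Univ. Press, 2013.

\bibitem{KS} W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~363--377, 1964.

\bibitem{Kat} G.~Katona, ``On separating systems of a finite set,''
\emph{J. Combin. Theory}, vol.~1, pp.~174--194, 1966.

\bibitem{Alon} N.~Alon, ``Perturbed identity matrices have high rank: Proof and
applications,'' \emph{Combin. Probab. Comput.}, vol.~18, pp.~3--15, 2009.

\bibitem{RVR} D.~Russo and B.~Van~Roy, ``Eluder dimension and the sample
complexity of optimistic exploration,'' in \emph{Advances in Neural Information
Processing Systems}, 2013.

\bibitem{Sau} N.~Sauer, ``On the density of families of sets,'' \emph{J.
Combin. Theory Ser.~A}, vol.~13, pp.~145--147, 1972.

\end{thebibliography}

\end{document}
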